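# The Order in Which Lanczos Bidiagonalization in LSQR Approximates the Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical explanation of the regularizing effect of LSQR supposes that the Ritz values approximate the large singular values of $A$ in natural order. This holds when the singular values decay fast enough and is observed to fail otherwise. We determine the order that replaces it. Let $A$ have $n$ simple positive singular values whose squares have smallest relative gap $\delta$, let $b$ have a component along each corresponding left singular vector, and assume exact arithmetic. Arrange the singular values by a weighted Leja rule. We prove that the singular values of any block of consecutive columns of the Lanczos bidiagonal matrix are bounded, one by one and from both sides, by the singular values of $A$ in the same positions. The losses are a factor $1+\varepsilon$ and a displacement of the ends of the block by $\lceil\varepsilon^{-1/2}\log(6n/\delta)\rceil$ positions. No decay is assumed. Special blocks give all the Ritz values, the error of the rank $k$ approximation and the bidiagonal entries. A nonexplicit order achieves the same with no dependence on $\delta$. For the standard severely, moderately and mildly ill-posed models with white noise, one deterministic order works with high probability, and the displacement at step $k$ is logarithmic in $k$, independently of $n$ and the noise level. Examples show that logarithmic losses are unavoidable for the Leja order.

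## 1. Introduction

We study LSQR [14] for the problem
$$
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n\ge2,\quad b=b_{true}+e, \tag{1.1}
$$
where $e$ is noise and $\|\cdot\|$ is the 2-norm. Let $(\sigma_j,u_j,v_j)$ be the singular triplets of $A$. Throughout, arithmetic is exact and
$$
\sigma_1>\sigma_2>\dots>\sigma_n>0,\qquad u_j^Tb\ne0,\quad j=1,\dots,n. \tag{1.2}
$$
At step $k$, Lanczos bidiagonalization supplies LSQR with a rank $k$ approximation to $A$. We denote its error by $\gamma_k$ and its singular values, the Ritz values, by $\theta_1^{(k)}>\dots>\theta_k^{(k)}$. If these approximate $\sigma_1,\dots,\sigma_k$ in natural order, LSQR behaves like the truncated SVD method [8].

Jia [9] posed three questions about this process:

1. How large is $\gamma_k$?
2. Do the Ritz values follow the natural order?
3. Can $\gamma_k$ be judged from the computed bidiagonal entries?

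Under a model of the discrete Picard condition, he gave sufficient conditions for $\gamma_k\approx\sigma_{k+1}$ and for the natural order when $\sigma_j=\zeta\rho^{-j}$ or $\sigma_j=\zeta j^{-\alpha}$ with $\rho$ or $\alpha$ large enough. In his experiments on moderately and mildly ill-posed problems, the natural order is lost after a few steps. For the third question he proved that the next entries bound $\gamma_k$ from below, and he observed numerically that they follow it.

Two other lines of work bear on these questions. Bounds of Kaniel–Paige–Saad type [16], and the analysis of single vector Krylov methods by Meyer, Musco and Musco [13], guarantee convergence after sufficiently many steps. They are one-sided and do not locate the Ritz values that have not converged. Kuijlaars [11] identified the limiting distribution of all the Ritz values as a constrained equilibrium measure; see also [2]. Such measures also describe constrained Leja points [4]. That theory concerns sequences of matrices with a limiting eigenvalue distribution, with $k$ proportional to $n$. For a single matrix, Garza-Vargas and Kulkarni [6] proved concentration of the Lanczos output during the first $O(\log n)$ steps from a random vector.

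We give two-sided answers for an individual problem, at every step and with no decay assumption. Put
$$
\lambda_j=\sigma_j^2,\qquad c_j=\sigma_j|u_j^Tb|,\qquad \delta=\min_{j<n}\,(1-\lambda_{j+1}/\lambda_j).
$$
An *order* is a permutation $j_1,\dots,j_n$ of $1,\dots,n$. It is a *Leja order* if, for every $k$,
$$
j_k\ \text{ maximizes }\ c_j\prod_{t<k}|\lambda_j-\lambda_{j_t}|\ \text{ over }j. \tag{1.3}
$$
Ties are broken arbitrarily. Let $s_i^{(k)}$ be the $i$th largest of $\sigma_{j_1},\dots,\sigma_{j_k}$, and let $r_k$ be the largest singular value not among them. For a Leja order, $0<\varepsilon\le1$ and $\ell=\lceil\varepsilon^{-1/2}\log(6n/\delta)\rceil$, we prove that
$$
\frac{s_i^{(k-\ell)}}{1+\varepsilon}\le\theta_i^{(k)}\le(1+\varepsilon)s_i^{(k+\ell)},\qquad
\frac{r_{k+\ell}}{1+\varepsilon}\le\gamma_k\le(1+\varepsilon)r_{k-\ell} \tag{1.4}
$$
for all $i\le k<n$. Step numbers outside $[0,n]$ are moved to the nearest end, and values that do not exist count as zero. Both statements are cases of one theorem on arbitrary blocks of the bidiagonal matrix, which also leads to an answer to the third question. To our knowledge, no such description of the whole process was available.

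The paper is organized as follows. Section 2 shows that the Krylov subspace is at most polynomially far, in the sense of tangents, from the singular subspace selected by the Leja order. Section 3 proves the main theorem and applies it to $\gamma_k$. Section 4 locates the Ritz values, and Section 5 treats the bidiagonal entries. Section 6 removes the dependence on $n$ for the three standard kinds of ill-posed problems. Section 7 gives examples on sharpness, and Section 8 concludes.

We write $x_S$ for the part of a vector indexed by $S$, $T_\ell$ and $U_\ell$ for the Chebyshev polynomials, and $\log$ for the natural logarithm.

## 2. Lanczos bidiagonalization and the distance from the Krylov subspace to a singular subspace

Lanczos bidiagonalization started with $b$ gives $AQ_k=P_{k+1}B_k$. The columns $q_1,\dots,q_k$ of $Q_k$ are an orthonormal basis of
$$
\mathcal K_k=\operatorname{span}\{A^Tb,\dots,(A^TA)^{k-1}A^Tb\},
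$$
and $B_k\in\mathbb R^{(k+1)\times k}$ is lower bidiagonal, with entries $\alpha_t,\beta_{t+1}$ in column $t$. By (1.2) the process runs for $n$ steps, possibly with $\beta_{n+1}=0$. The matrix
$$
H=Q_n^TA^TAQ_n=B_n^TB_n
$$
is tridiagonal. The $\theta_i^{(k)}$ are the singular values of $B_k$, and
$$
\gamma_k=\|A-P_{k+1}B_kQ_k^T\|=\|A(I-Q_kQ_k^T)\|. \tag{2.1}
$$

We choose signs so that $u_j^Tb>0$ and use $v_1,\dots,v_n$ as coordinate vectors. Then $A^TA$ becomes $M=\operatorname{diag}(\lambda_j)$, $A^Tb$ becomes $c=(c_j)$, and $\mathcal K_k=\{f(M)c:\deg f<k\}$.

Fix any order and put $S_k=\{j_1,\dots,j_k\}$. For $1\le k<n$, Lagrange interpolation shows that $x\in\mathcal K_k$ if and only if $x_{S_k^c}=\Delta_kx_{S_k}$, where
$$
(\Delta_k)_{ji}=\frac{c_j}{c_i}L_i(\lambda_j),\qquad
L_i(\lambda)=\prod_{t\in S_k\setminus\{i\}}\frac{\lambda-\lambda_t}{\lambda_i-\lambda_t},\qquad i\in S_k,\ j\notin S_k. \tag{2.2}
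$$
Thus $\|\Delta_k\|$ is the tangent of the largest angle between $\mathcal K_k$ and $\operatorname{span}\{v_j:j\in S_k\}$. For the natural order, $\Delta_k$ is the matrix studied in [9, 10]. Define
$$
\kappa_k=\sqrt{1+\|\Delta_k\|^2},\qquad
\Pi_k=\begin{pmatrix}I&0\\ \Delta_k&0\end{pmatrix},
$$
with the partition $(S_k,S_k^c)$, and set $\Pi_0=0$, $\Pi_n=I$, $\kappa_0=\kappa_n=1$. Then $\Pi_k$ is a projector onto $\mathcal K_k$, and
$$
\|\Pi_k\|\le\kappa_k,\qquad\|I-\Pi_k\|\le\kappa_k. \tag{2.3}
$$
Finally, let $\delta_k$ be the minimum of $|\lambda_i-\lambda_j|/\max(\lambda_i,\lambda_j)$ over distinct $i,j\in S_k$, with $\delta_1=1$. Note that $\delta_k\ge\delta$.

**Theorem 2.1.** *For a Leja order and $1\le k<n$,*
$$
|(\Delta_k)_{ji}|\le 2+\frac4{\delta_k}\le\frac6{\delta_k},\qquad \kappa_k\le\frac{4n}{\delta_k}. \tag{2.4}
$$

The proof uses the backward strategy of Andrievskii and Nazarov [1] for unweighted Leja points; see [15] for later improvements. We need weights and relative gaps, so we give the whole argument.

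*Proof.* Fix $i=j_p$ with $p\le k$, and $j\notin S_k$. Put $(x_t,w_t)=(\lambda_{j_t},c_{j_t})$ for $t\le k$ and $(x_{k+1},w_{k+1})=(\lambda_j,c_j)$. Let
$$
z_t=x_t-x_p,\qquad f_a(r)=w_r\prod_{t<a}|x_r-x_t|,\quad a\le r\le k+1.
$$
By (1.3), $f_a(r)\le f_a(a)$. For $p<a\le r\le k+1$ define
$$
h_a(r)=\frac{f_{k+1}(k+1)}{f_a(r)\prod_{t=a}^{k+1}|z_t|}.
$$
Then $h_{k+1}(k+1)=1/|z_{k+1}|$, and for $r>a$
$$
h_a(r)=h_{a+1}(r)\,|1-z_r/z_a|,\qquad h_a(a)\le h_a(r). \tag{2.5}
$$
Since $f_p(p)\ge f_p(r)=f_{p+1}(r)/|z_r|$, we also have
$$
|(\Delta_k)_{ji}|=\frac{f_{k+1}(k+1)}{f_p(p)\prod_{t=p+1}^{k+1}|z_t|}\le|z_r|\,h_{p+1}(r)\quad\text{for every }r>p. \tag{2.6}
$$

Among $z_a,\dots,z_{k+1}$, take the point nearest to zero on each side that is occupied. We call their one or two indices the *anchors* of level $a$. With sums and products over the anchors, put
$$
E_a=\sum_r\frac1{|z_r|},\qquad \varpi_r=\frac1{E_a|z_r|},\qquad G_a=\prod_r h_a(r)^{\varpi_r}.
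$$
The weights $\varpi_r$ sum to one, and $G_{k+1}=E_{k+1}$.

Pass from level $a+1$ to level $a$. We have $E_a\ge E_{a+1}$, so the weight of an old anchor does not increase. Any weight that is lost goes to the index $a$, where $h_a$ is smallest. By (2.5) and the arithmetic–geometric mean inequality,
$$
G_a\le G_{a+1}R_a,\qquad R_a=\sum_r\varpi_r\,|1-z_r/z_a|,
$$
where the anchors and weights are those of level $a+1$.

Suppose that level $a+1$ has one anchor $r$.

- If $z_a$ is on the same side as $z_r$ and farther from zero, then $R_a\le1$.
- If it is on the same side and nearer, then $R_a=z_r/z_a-1$.
- If it is on the other side, then $R_a=1+|z_r/z_a|$.

In each case $R_a\le E_a/E_{a+1}$.

Suppose that level $a+1$ has two anchors. Then $\sum_r\varpi_rz_r=0$, so $\sum_r\varpi_r(1-z_r/z_a)=1$. If $z_a$ is not between the two anchor points, both terms are positive and $R_a=1$. Otherwise $a$ replaces an anchor $r$, and
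$$
R_a=1+2\varpi_r\Big(\frac{z_r}{z_a}-1\Big)=2\frac{E_a}{E_{a+1}}-1\le\Big(\frac{E_a}{E_{a+1}}\Big)^2 .
$$

If no level has two anchors, then $G_{p+1}\le E_{p+1}$, and (2.6) gives $|(\Delta_k)_{ji}|\le1$. Otherwise let $E_*$ be the value of $E_a$ at the largest $a$ with two anchors. Then $G_{p+1}\le E_{p+1}^2/E_*$. The weighted geometric mean of (2.6) over the anchors of level $p+1$ gives
$$
|(\Delta_k)_{ji}|\le G_{p+1}\sum_r\varpi_r|z_r|=\frac{2G_{p+1}}{E_{p+1}}\le\frac{2E_{p+1}}{E_*}.
$$
Every negative $z_t$ has $|z_t|<x_p$, so $E_*\ge1/x_p$. An anchor that enters later has index $t\le k$, so $|z_t|\ge\delta_kx_p$. Hence $E_{p+1}\le E_*+2/(\delta_kx_p)$, which proves the entrywise bound. Finally,
$$
\kappa_k^2\le1+36k(n-k)/\delta_k^2\le16n^2/\delta_k^2. \qquad\square
$$

The gaps can be eliminated if the order need not be explicit. The following argument is the one used by Shah and Urschel [18] to find row exchanges with small growth in Gaussian elimination.

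**Theorem 2.2.** *There is an order for which $\kappa_k\le n^{3/2}$ for all $k$.*

*Proof.* For $|S|=k$, let $\mathbf P_k(S)>0$ be the squared determinant of the rows $S$ of $Q_k$. This is the determinantal probability measure of the subspace $\mathcal K_k$. Lyons [12, Theorem 6.2] proved that the measure of a subspace is stochastically dominated, with respect to inclusion, by that of any larger subspace. By Strassen's coupling theorem there is therefore a random chain $S_1\subset\dots\subset S_n$ in which $S_k$ has law $\mathbf P_k$.

Cramer's rule gives
$$
(\Delta_k)_{ji}^2=\mathbf P_k\big((S_k\setminus\{i\})\cup\{j\}\big)/\mathbf P_k(S_k),
$$
so $\mathbb E\|\Delta_k\|_F^2=k(n-k)$. Some chain thus has $\sum_k\|\Delta_k\|_F^2\le(n^3-n)/6$. $\square$

**Remark 2.1.** If only one step $k$ is of interest, one can take for $S_k$ a set that maximizes $\mathbf P_k$, that is, a weighted Fekete set. Then all entries of $\Delta_k$ have modulus at most one [7], and $\kappa_k\le n$.

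## 3. Blocks of the bidiagonal matrix and the rank $k$ approximation

A *window* is a set $W=\{\mu+1,\dots,\nu\}$ with $0\le\mu<\nu\le n$. Let $\theta_i(W)$ be the $i$th largest singular value of the matrix formed by the columns $W$ of $B_n$. Let $s_i(W)$ be the $i$th largest of the numbers $\sigma_{j_t}$, $t\in W$. Both are zero if $i>|W|$. In particular,
$$
\theta_i^{(k)}=\theta_i(\{1,\dots,k\}),\qquad\gamma_k=\theta_1(\{k+1,\dots,n\}).
$$
Given an integer $\ell\ge1$, let $W^+$ consist of the indices in $\{1,\dots,n\}$ within distance $\ell$ of $W$. Let $W^-$ consist of those $t$ with $\{t\}^+\subset W$. Thus $W^-$ is obtained by moving the ends of $W$ inward by $\ell$, except that an end with $\mu=0$ or $\nu=n$ stays where it is.

**Theorem 3.1.** *For any order, any window $W=\{\mu+1,\dots,\nu\}$ and any $\ell\ge1$,*
$$
\frac{\theta_i(W^-)}{\chi}\le s_i(W)\le\chi\,\theta_i(W^+),\qquad i=1,\dots,|W|, \tag{3.1}
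$$
*where*
$$
\chi=\cosh\frac{\operatorname{arccosh}(\kappa_\mu\kappa_\nu)}{2\ell}.
$$

*Proof.* Write $S=S_\nu\setminus S_\mu$ and $s=s_i(W)$. For $\vartheta>0$, the function $\varphi_\vartheta(\lambda)=T_{2\ell}(\sqrt\lambda/\vartheta)$ is a polynomial of degree $\ell$ in $\lambda$. It has modulus at most one on $[0,\vartheta^2]$ and increases beyond $\vartheta^2$. Note that $T_{2\ell}(\chi)=\kappa_\mu\kappa_\nu$.

*The right inequality.* Let $E$ be the coordinate projector onto $S$, and put
$$
X=\Pi_\nu E,\qquad Z=(I-\Pi_\mu)^TE.
$$
The columns of $X$ lie in $\mathcal K_\nu$ and are supported on $S\cup S_\nu^c$. The columns of $Z$ are orthogonal to $\mathcal K_\mu$ and are supported on $S\cup S_\mu$. In the rows $S$, both matrices agree with $E$. The two supports meet only in $S$, so every polynomial $\varphi$ satisfies
$$
Z^T\varphi(M)X=\varphi(M)E. \tag{3.2}
$$

Now evaluate the left side in the Lanczos basis. The matrix $Q_n^TX$ vanishes in the rows $t>\nu$, and $Q_n^TZ$ vanishes in the rows $t'\le\mu$. Because $H$ is tridiagonal, $(H^r)_{t't}$ is a sum over walks of length $r$ from $t$ to $t'$ with steps $0,\pm1$. If $t\le\nu$, $t'>\mu$ and $r\le\ell$, every such walk stays in $W^+$.

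Let $Q_+$ consist of the columns $W^+$ of $Q_n$, and let $H_+=Q_+^TMQ_+$. For $\deg\varphi\le\ell$ we conclude that
$$
\varphi(M)E=(Q_+^TZ)^T\,\varphi(H_+)\,(Q_+^TX). \tag{3.3}
$$
Take $\varphi=\varphi_\vartheta$ with $\vartheta=\theta_i(W^+)>0$. At most $i-1$ eigenvalues of $H_+$ exceed $\vartheta^2$, so the $i$th singular value of $\varphi(H_+)$ is at most one. By (2.3), the $i$th singular value of the right side of (3.3) is at most $\kappa_\mu\kappa_\nu$. If $s>\vartheta$, that of the left side is at least $T_{2\ell}(s/\vartheta)$. Hence $s\le\chi\vartheta$.

*The left inequality.* We may assume that $W^-=\{\mu'+1,\dots,\nu'\}$ has at least $i$ elements. Let $\varphi=\varphi_s$. By the definition of $W^-$,
$$
\varphi(M)\mathcal K_\mu\subset\mathcal K_{\mu'},\qquad\varphi(M)\mathcal K_{\nu'}\subset\mathcal K_\nu .
$$
For a unit vector $y\in\mathcal K_{\nu'}\cap\mathcal K_{\mu'}^\perp$, put $\tilde y=(I-\Pi_\mu)y$ and $\hat y=\Pi_\nu^Ty$. The vector $\varphi(M)\Pi_\mu y$ is orthogonal to $y$, and $\varphi(M)\tilde y$ lies in $\mathcal K_\nu$. Moreover $\tilde y$ vanishes on $S_\mu$, and $\hat y$ vanishes outside $S_\nu$. Therefore
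$$
y^T\varphi(M)y=y^T\varphi(M)\tilde y=y^T\Pi_\nu\varphi(M)\tilde y=\sum_{j\in S}\varphi(\lambda_j)\hat y_j\tilde y_j. \tag{3.4}
$$

There is an $i$-dimensional space of such vectors on which the Rayleigh quotient of $M$ is at least $\theta_i(W^-)^2$. In it we choose a unit vector $y$ such that $\tilde y_j=0$ for the $i-1$ indices $j\in S$ with the largest $\lambda_j$. The remaining terms of (3.4) have $|\varphi(\lambda_j)|\le1$, so
$$
y^T\varphi(M)y\le\|\hat y\|\,\|\tilde y\|\le\kappa_\mu\kappa_\nu.
$$

Let $\lambda_*=s^2\cos^2(\pi/(2\ell))$. Then $\varphi(\lambda_*)=-1$, and $\varphi$ is increasing and convex on $[\lambda_*,\infty)$. Define $\Psi=-1$ on $[0,\lambda_*]$ and $\Psi=\varphi$ beyond. This function is convex and nondecreasing, and $\Psi\le\varphi$ on $[0,\infty)$. Jensen's inequality gives
$$
\Psi\big(\theta_i(W^-)^2\big)\le\Psi(y^TMy)\le y^T\varphi(M)y\le\kappa_\mu\kappa_\nu=\Psi(\chi^2s^2).
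$$
Hence $\theta_i(W^-)\le\chi s$. $\square$

Since $\operatorname{arccosh}x\le\log 2x$, and $\cosh x\le1+x^2$ on $[0,1]$, we have for $0<\varepsilon\le1$
$$
\chi\le\cosh\sqrt\varepsilon\le1+\varepsilon\quad\text{whenever}\quad\ell\ge\frac{\log(2\kappa_\mu\kappa_\nu)}{2\sqrt\varepsilon}. \tag{3.5}
$$

**Theorem 3.2.** *Let $0<\varepsilon\le1$. Take either a Leja order and $\ell\ge\varepsilon^{-1/2}\log(6n/\delta)$, or the order of Theorem 2.2 and $\ell\ge2\varepsilon^{-1/2}\log n$. Then for every window $W$ and every $i$,*
$$
\frac{s_i(W^-)}{1+\varepsilon}\le\theta_i(W)\le(1+\varepsilon)\,s_i(W^+). \tag{3.6}
$$
*In particular, (1.4) holds.*

*Proof.* By Theorems 2.1 and 2.2, the condition in (3.5) holds for all windows. We have $(W^-)^+\subset W\subset(W^+)^-$, and adding columns does not decrease singular values. Apply the right inequality of (3.1) to $W^-$, if it is nonempty, and the left inequality to $W^+$. $\square$

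For the rank $k$ approximation, only $\kappa_k$ is needed.

**Corollary 3.3.** *For any order, $1\le k<n$ and $\ell\ge1$, let $\chi_k=\cosh\big(\operatorname{arccosh}(\kappa_k)/(2\ell)\big)$. Then*
$$
\gamma_{k+\ell}/\chi_k\le r_k\le\chi_k\,\gamma_{k-\ell}. \tag{3.7}
$$

*Proof.* Take $W=\{k+1,\dots,n\}$ and $i=1$ in Theorem 3.1. $\square$

**Remark 3.1.** The error of the best rank $k$ approximation is $\sigma_{k+1}$, the largest singular value omitted by the natural order. Up to the stated losses, the error of the Lanczos approximation is the largest singular value omitted by the Leja order. The cases $i>1$ of (3.1) describe the other nonzero singular values of $A-P_{k+1}B_kQ_k^T$ in the same way.

## 4. The location of the Ritz values

Taking $W=\{1,\dots,k\}$ in Theorem 3.1 gives, for any order and $i\le k<n$,
$$
\theta_i^{(k-\ell)}/\chi_k\le s_i^{(k)}\le\chi_k\,\theta_i^{(k+\ell)}. \tag{4.1}
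$$
This holds for every Ritz value, whether or not it has converged. Where the singular values are dense, the factor $\chi_k$ can span many of them. The next theorem has no such factor and compares the two lists at the same step.

**Theorem 4.1.** *For any order and $1\le k<n$, let*
$$
d=2+\Big\lceil\frac1{\pi^2}\log\frac{16}{\delta_k}\,\log\frac{4\kappa_k}{\sqrt{\delta_k}}\Big\rceil .
$$
*Then*
$$
\theta_{i+d}^{(k)}<s_i^{(k)}<\theta_{i-d}^{(k)}, \tag{4.2}
$$
*each inequality holding whenever its subscripts lie in $\{1,\dots,k\}$. Consequently, for every threshold, the numbers of $\theta_i^{(k)}$ and of $s_i^{(k)}$ above it differ by at most $d$. For a Leja order, $d=O\big(\log(2/\delta_k)\log(n/\delta_k)\big)$.*

*Proof.* We use the bound on Zolotarev numbers in [3, Corollary 3.2, Theorem 3.3 and the proof of Corollary 4.2]. Let $a_1<a_2<a_3<a_4$, and let
$$
\Gamma=\frac{(a_3-a_1)(a_4-a_2)}{(a_3-a_2)(a_4-a_1)}.
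$$
For every $\ell\ge1$ there are nonzero real polynomials $f,g$ of degree at most $\ell$ such that $|g|\le|f|$ on $[a_3,a_4]$ and
$$
|f|\le4\exp\big(-\pi^2\ell/\log(16\Gamma)\big)\,|g|\quad\text{on }[a_1,a_2].
$$

Write $y_t=(s_t^{(k)})^2$ and $\ell=d-2$, and fix $i<k$. The intervals $[0,y_{i+1}]$ and $[y_i,2\lambda_1]$ have $\Gamma\le1/\delta_k$. So there are such polynomials with
$$
|f|\le z|g|\ \text{ on }[0,y_{i+1}],\qquad|g|\le|f|\ \text{ on }[y_i,2\lambda_1],\qquad z=\sqrt{\delta_k}/\kappa_k .
$$
Split $S_k$ into the set $S'$ belonging to $y_1,\dots,y_i$ and the set $S''$ belonging to $y_{i+1},\dots,y_k$.

First let $i>\ell$ and $\omega(\lambda)=\prod_{t>i}(\lambda-y_t)$. For $h\ne0$ with $\deg h<i-\ell$, put
$$
x=(fh\omega)(M)c,\qquad\tilde x=(gh\omega)(M)c.
$$
Both vectors lie in $\mathcal K_k$ and vanish on $S''$, and $x_{S'}\ne0$. With $N=\{j\notin S_k:\lambda_j\le y_{i+1}\}$,
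$$
\|x_N\|\le z\|\tilde x_N\|\le z\|\Delta_k\|\,\|\tilde x_{S'}\|\le\sqrt{\delta_k}\,\|x_{S'}\|.
$$
Since $y_i-y_{i+1}\ge\delta_ky_i$, it follows that
$$
x^T(M-y_{i+1}I)x\ge(y_i-y_{i+1}-\delta_ky_{i+1})\|x_{S'}\|^2>0.
$$
These vectors, with zero, form a space of dimension $i-\ell$. By the minimax principle, $\theta_{i-\ell}^{(k)}>s_{i+1}^{(k)}$. This implies the right inequality of (4.2).

Next let $i+d\le k$ and $\omega(\lambda)=\prod_{t\le i}(\lambda-y_t)$. For $h\ne0$ with $\deg h<k-i-\ell-1$, put
$$
x=(gh\omega)(M)c,\qquad\tilde x=M(fh\omega)(M)c.
$$
Both vectors lie in $\mathcal K_k$ and vanish on $S'$, and $x_{S''}\ne0$. For $j$ in $N=\{j\notin S_k:\lambda_j>y_i\}$ we have $(\lambda_j-y_i)x_j^2\le\tilde x_j^2/y_i$. Also
$$
\|\tilde x_N\|\le\|\Delta_k\|\,\|\tilde x_{S''}\|\le\sqrt{\delta_k}\,y_{i+1}\|x_{S''}\|.
$$
Therefore
$$
x^T(M-y_iI)x\le\big(\delta_ky_{i+1}^2/y_i-(y_i-y_{i+1})\big)\|x_{S''}\|^2<0.
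$$
So at least $k-i-\ell-1$ Ritz values are smaller than $s_i^{(k)}$, which is the left inequality.

The counting statement follows from (4.2), and the last statement follows from Theorem 2.1. $\square$

**Remark 4.1.** Suppose that the components beyond an index $k_0<n$ are dominated by noise. For regularization, one wants to know how many Ritz values have fallen to $\sigma_{k_0+1}$ or below by step $k$. Up to $d$, this is the number of indices greater than $k_0$ among $j_1,\dots,j_k$.

## 5. The entries $\alpha_k$, $\beta_{k+1}$ and the estimation of $\gamma_k$

Put $\tau_k=(\alpha_k^2+\beta_{k+1}^2)^{1/2}=\theta_1(\{k\})$, which is within a factor $\sqrt2$ of $\alpha_k+\beta_{k+1}$. The inequality $\tau_{k+1}\le\gamma_k$ is in [9]. We now identify what the entries measure and prove a bound in the other direction.

**Theorem 5.1.** *Take a Leja order and $\ell=\lceil2\log(6n/\delta)\rceil$. Then for every $k$,*
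$$
\tau_k\le1.13\max_{|t-k|\le\ell}\sigma_{j_t},\qquad\sigma_{j_k}\le1.6\max_{|t-k|\le\ell}\tau_t. \tag{5.1}
$$
*Furthermore, let*
$$
L=\Big\lceil\log\frac{6k\max_jc_j}{\delta^2\min_{j\le k}c_j}\Big\rceil,\qquad w=L+2\ell .
$$
*If $w+1<k<n$, then*
$$
\tfrac14\gamma_k\le\max_{k-w\le t\le k}\tau_t\le\gamma_{k-w-1}. \tag{5.2}
$$

*Proof.* By (3.5), every window has $\chi\le\cosh(1/2)<1.13$. Each row of $B_n$ has at most two nonzero entries, so $\theta_1(W)\le\sqrt2\max_{t\in W}\tau_t$. Applying Theorem 3.1 to $\{k\}^+$ and to $\{k\}$ gives (5.1). The right inequality of (5.2) follows from the monotonicity of $\theta_1(W)$ in $W$.

For the left inequality, we show that the Leja order cannot stay far below the largest remaining singular value for long. Let $k'=k-L-\ell-1\ge1$ and $j'=j_{k'+1}$. Define $h$ by $\sigma_h=r_{k'}$, so that $h\le k'+1\le k$. Write
$$
F_t(j)=c_j\prod_{r\le t}|\lambda_j-\lambda_{j_r}|.
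$$
For $i\in S_{k'}$ we have $|\lambda_{j'}-\lambda_i|\le\max(\lambda_h,\lambda_i)\le|\lambda_h-\lambda_i|/\delta$. So (2.2) and (2.4) give
$$
|(\Delta_{k'})_{hi}|=|(\Delta_{k'})_{j'i}|\,\frac{F_{k'}(h)}{F_{k'}(j')}\,\frac{|\lambda_{j'}-\lambda_i|}{|\lambda_h-\lambda_i|}\le\frac6{\delta^2}\,\frac{F_{k'}(h)}{F_{k'}(j')}.
$$
Since $c\in\mathcal K_{k'}$, we have $c_h=\sum_i(\Delta_{k'})_{hi}c_i$. Hence $F_{k'}(j')\le e^LF_{k'}(h)$.

Suppose that $\lambda_{j_t}\le\lambda_h/4$ for all $t=k'+1,\dots,k'+L+1$. Using (1.3) twice, we get
$$
(3\lambda_h/4)^LF_{k'}(h)\le F_{k'+L}(h)\le F_{k'+L}(j_{k'+L+1})\le(\lambda_h/4)^LF_{k'}(j').
$$
This gives $3^L\le e^L$, which is false. So $\sigma_{j_t}>r_{k'}/2$ for some $t$ with $k-L-\ell\le t\le k-\ell$. By (3.7) and (5.1),
$$
\gamma_k\le1.13\,r_{k-\ell}\le1.13\,r_{k'}\le2.26\,\sigma_{j_t}\le4\max_{k-w\le t'\le k}\tau_{t'} .\qquad\square
$$

**Remark 5.1.** By (5.1), the entries near column $k$ measure the singular values that are being selected near step $k$. The error $\gamma_k$ measures the largest one that has not been selected. The maximum in (5.2) uses only entries of $B_k$, and $w=O(\log n)$ if $1/\delta$ and $\max_jc_j/\min_{j\le k}c_j$ are polynomially bounded in $n$. Choosing $w$ does require bounds for these two quantities.

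## 6. Severely, moderately and mildly ill-posed problems with white noise

Let $e$ be Gaussian with mean zero and covariance $\eta^2I$, $\eta>0$. The Leja order then depends on $e$. Theorems 3.1 and 4.1 allow any order, however, so we may use a deterministic one. Put
$$
w_j=\big(|u_j^Tb_{true}|^2+\eta^2\big)^{1/2},\qquad\bar c_j=\sigma_jw_j .
$$

**Theorem 6.1.** *Let $\sigma_j=\zeta\rho^{-j}$ with $\rho>1$, or $\sigma_j=\zeta j^{-\alpha}$ with $\alpha>\frac12$. Let $|u_j^Tb_{true}|$ be nonincreasing in $j$. Use the order given by (1.3) with $\bar c$ in place of $c$. There is a constant $C$, depending only on $\rho$ or $\alpha$, such that for $0<p<1$, with probability at least $1-p$, the following hold simultaneously for all $1\le k<n$:*

1. *$\kappa_k\le(2k/p)^C$ and $\delta_k\ge(2k)^{-C}$.*
2. *For $0<\varepsilon\le1$ and $\ell\ge C\varepsilon^{-1/2}\log(2k/p)$, (3.7) and (4.1) hold with $\chi_k\le1+\varepsilon$.*
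3. *(4.2) holds with $d\le C\log(2k)\log(2k/p)$.*

*Proof.* Parts 2 and 3 follow from part 1 after enlarging $C$. Below, $C$ may change from line to line, and $\sigma_j$ is defined for $j>n$ by its formula.

*Step 1: $N_k=\max S_k$ satisfies $N_k\le(2k)^C$.* Let $\omega(\lambda)=\prod_{t<k}(\lambda-\lambda_{j_t})$ and $j=j_k$. The $w_i$ are nonincreasing, so the Leja rule gives
$$
\sigma_i|\omega(\lambda_i)|\le\sigma_j|\omega(\lambda_j)|\quad\text{for all }i\le j. \tag{6.1}
$$

In the geometric case, put $N_0=0$ and suppose that $j>N_{k-1}$. Take $i=N_{k-1}+1$. Then
$$
|\omega(\lambda_j)|\le|\omega(0)|,\qquad|\omega(\lambda_i)|\ge|\omega(0)|\prod_{t\ge1}(1-\rho^{-2t}).
$$
By (6.1), $\rho^{j-i}\le C$. Hence $N_k\le N_{k-1}+C$.

In the power case, let $J=\lceil4\alpha k^2\rceil$ and suppose that $\sigma_j<\sigma_J/(8k^2)$. The polynomial $f(s)=s\,\omega(s^2)$ is odd and has degree $2k-1$. Let $F=\max_{[0,\sigma_J]}|f|$. Markov's polynomial inequality gives $|f'|\le4k^2F/\sigma_J$ on $[0,\sigma_J]$. Since $f(0)=0$, it follows that $|f(\sigma_j)|<F/2$.

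For $i\ge J$ we have $\sigma_i-\sigma_{i+1}\le\alpha\sigma_J/J\le\sigma_J/(4k^2)$. So every point of $[0,\sigma_J]$ is within $\sigma_J/(8k^2)$ of some $\sigma_i$ with $J\le i\le j$. By (6.1), $F\le|f(\sigma_j)|+F/2<F$, a contradiction. Hence $j_k\le J(8k^2)^{1/\alpha}$.

This proves the claim. The bound for $\delta_k$ follows, because $\delta_k\ge1-\rho^{-2}$ in the first case and $\delta_k\ge1/N_k$ in the second.

*Step 2: the matrix $\bar\Delta_k$ defined by (2.2) with $\bar c$ satisfies $\|\bar\Delta_k\|_F\le(2k)^C$.* By Theorem 2.1, its entries have modulus at most $6/\delta_k$. Let $N$ be the least integer with $\lambda_N\le\lambda_{N_k}/(2k)$. Then $N\le(2k)^C$, and the rows $j<N$ contribute at most $36kN/\delta_k^2$ to the squared norm.

For $N\le j\le n$ we have $|L_i(\lambda_j)|\le|L_i(0)|\le2|L_i(\lambda_N)|$ and $\bar c_j/\bar c_N\le\sigma_j/\sigma_N$. Therefore
$$
|(\bar\Delta_k)_{ji}|\le\frac{12}{\delta_k}\,\frac{\sigma_j}{\sigma_N}.
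$$
Since $\sum_{j\ge N}\sigma_j^2\le CN\sigma_N^2$, the claim follows.

*Step 3: the noise.* Put $\xi_j=|u_j^Tb|/w_j$, so that $(\Delta_k)_{ji}=(\bar\Delta_k)_{ji}\,\xi_j/\xi_i$ and $\mathbb E\xi_j^2=1$. We claim that $\Pr(\xi_j\le t)\le3t$.

It suffices to take $t\le1/3$. Let $a=|u_j^Tb_{true}|/\eta$, and let $\phi$ be the standard normal density. If $a\le1$, the probability is at most $2\sqrt2\,t\,\phi(0)$. If $a>1$, it is at most $2\sqrt2\,t\,a\,\phi(a/2)\le4\sqrt2\,t\,\phi(1)$. Both bounds are below $3t$.

Let $p_k=p/(2k^2)$. The set $S_k$ is deterministic. A union bound and Markov's inequality show that, except with probability $p_k$,
$$
\min_{i\in S_k}\xi_i\ge\frac{p_k}{6k},\qquad\sum_{j,i}\xi_j^2(\bar\Delta_k)_{ji}^2\le\frac2{p_k}\|\bar\Delta_k\|_F^2 .
$$
On this event, $\|\Delta_k\|\le24k^4p^{-3/2}\|\bar\Delta_k\|_F$. Since $\sum_kp_k<p$, part 1 follows. $\square$

**Remark 6.1.** The monotonicity assumption includes the Picard model $|u_j^Tb_{true}|=\sigma_j^{1+\beta}$, $\beta>0$, of [9]. The constant $C$ does not depend on $n$, $\eta$ or $\beta$.

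**Remark 6.2.** The natural order is recovered when the decay is fast. Take the noise-free Picard model with $\sigma_j=\zeta\rho^{-j}$, and suppose that $S_k=\{1,\dots,k\}$. In the notation of Section 5, for $k<j<n$,
$$
\frac{F_k(j+1)}{F_k(j)}=\rho^{-2-\beta}\,\frac{1-\rho^{-2j}}{1-\rho^{-2(j-k)}}.
$$
So the natural order is a Leja order whenever $\rho^{-2}+\rho^{-2-\beta}\le1$, and in particular for $\rho\ge\sqrt2$.

## 7. Examples on the sharpness of the bounds

Any distinct positive $\lambda_j$ and positive $c_j$ are realized by $A=\operatorname{diag}(\sigma_j)$ and $b=(c_j/\sigma_j)$. We therefore specify only these data.

**Theorem 7.1.**

(a) *For integers $1\le\ell<N-1$, there is a problem with $n=N+1$ whose Leja orders have $\kappa_1^2=1+N/2$ and*
$$
s_1^{(1)}\ge\theta_1^{(1+\ell)}\cosh\frac{\log(N/(\ell+1))}{4\ell+2}.
$$

(b) *For every integer $a\ge1$, there is a problem with $n\le e^{30a}$ and $\delta\ge n^{-2}$ such that, for $k=a^2$, every Leja order has $S_k=\{1,\dots,k\}$, but $\theta_1^{(k)}<\sigma_k$.*

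(c) *There is an absolute constant $c_0>0$ such that, for every large $n$, some problem has the following property. Whatever order is used, (4.2) fails for some $k$ if $d<c_0\log n$.*

*Proof.* (a) Let $\psi=\log(N/(\ell+1))/(4\ell+2)$. Take $\lambda_1=\cosh^2\psi$ and $c_1=\sqrt2$. For $j=1,\dots,N$, take
$$
\lambda_{j+1}=\cos^2\vartheta_j,\qquad\vartheta_j=(2j-1)\pi/(4N),\qquad c_{j+1}=1.
$$
Then $j_1=1$ and $\kappa_1^2=1+N/2$.

Every $x\in\mathcal K_{\ell+1}$ has the form $f(M)c$ with $f(\lambda)=\sum_{t=0}^{\ell}g_tU_{2t}(\sqrt\lambda)$. The vectors $(\sin(2t+1)\vartheta_j)_{j=1}^N$, $0\le t<N$, are orthogonal with squared norm $N/2$. Hence
$$
x^T(M-I)x=2\Big(\sum_tg_t\sinh(2t+1)\psi\Big)^2-\frac N2\|g\|^2\le\frac{(\ell+1)e^{(4\ell+2)\psi}-N}{2}\,\|g\|^2=0 .
$$
So $\theta_1^{(\ell+1)}\le1$, whereas $s_1^{(1)}=\cosh\psi$.

(b) Put $\epsilon_0=e^{-10a}$, $R=e^{12a}$, $N=\lfloor R^2k^2\rfloor+1$ and $n=k(N+1)$. For $1\le i,t\le k$ and $1\le s\le N$, let
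$$
x_i=e^{-i/a},\qquad z_{ts}=\exp\Big(-\frac1a\Big(t+\frac{s\epsilon_0}{kN}\Big)\Big).
$$
The $k$ largest eigenvalues are $2+x_i$, and the others are $2-z_{ts}$. With $\omega(\lambda)=\prod_i(\lambda-2-x_i)$, their weights are
$$
c_i=\frac1{\sqrt{2x_i}\,|\omega'(2+x_i)|},\qquad c_{ts}=\frac{R\sqrt{2z_{ts}}}{\sqrt N\,|\omega(2-z_{ts})|}.
$$
We have $n\le3a^6e^{24a}\le e^{30a}$. Since $z_{ts}\ge e^{-a-1}$ and $n\ge e^{24a}$, we also have
$$
\delta\ge\frac{e^{-a-1}\epsilon_0}{3akN}\ge n^{-2}.
$$

Let $\Delta$ be the matrix (2.2) for the set $S=\{1,\dots,k\}$. Up to the signs of its rows and columns, its entries are
$$
\frac R{\sqrt N}\,\frac{2\sqrt{z_{ts}x_i}}{z_{ts}+x_i}=\frac R{\sqrt N}\operatorname{sech}\frac{t-i+s\epsilon_0/(kN)}{2a}.
$$
Each row has absolute sum at most $Rk/\sqrt N<1$. So a nonzero vector in $\mathcal K_k$ attains its largest modulus only in $S$. During the first $k$ steps, the quantities maximized in (1.3) are the moduli of the components of such a vector. Hence $S_k=S$.

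By Poisson summation, the Toeplitz matrix $\big(\operatorname{sech}\frac{t-i}{2a}\big)$ has the symbol
$$
2\pi a\sum_{r\in\mathbb Z}\operatorname{sech}\big(\pi a(\vartheta+2\pi r)\big)\ge2\pi a\operatorname{sech}(\pi^2a)\ge\epsilon_0,\qquad|\vartheta|\le\pi .
$$
Its smallest eigenvalue is therefore at least $\epsilon_0$. For fixed $s$, the shift $s\epsilon_0/(kN)$ changes each entry by at most $\epsilon_0/(4k)$, and so changes the matrix by at most $\epsilon_0/4$ in norm. Summing over $s$ gives
$$
\|\Delta y\|\ge\tfrac12R\epsilon_0\|y\|=\tfrac12e^{2a}\|y\|\quad\text{for all }y.
$$
Thus every nonzero $x\in\mathcal K_k$ satisfies
$$
x^T(M-2I)x\le\big(1-\tfrac14e^{3a-1}\big)\|x_S\|^2<0 .
$$
Hence $(\theta_1^{(k)})^2<2<\lambda_k$.

(c) Take $\lambda_j=2+\cos\frac{(2j-1)\pi}{2n}$ and $c_j=1$. The discrete orthogonality of the Chebyshev polynomials gives
$$
(\theta_i^{(k)})^2=2+\cos\frac{(2i-1)\pi}{2k}.
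$$
For $0\le y\le1$, the number of these above $2+\cos\pi y$ differs from $ky$ by at most $1/2$. For a given order, put $y_t=(2j_t-1)/(2n)$. The number of $(s_i^{(k)})^2$ above the same threshold is $\#\{t\le k:y_t<y\}$.

Schmidt's theorem [17] (see also [5]) states that any $y_1,\dots,y_n\in[0,1)$ satisfy
$$
\max_{k\le n}\ \sup_y\big|\#\{t\le k:y_t<y\}-ky\big|\ge c_1\log n
$$
with an absolute constant $c_1>0$. The two counts therefore differ by at least $c_1\log n-1/2$ at some step. This step is not $k=n$, where the two lists coincide. Since (4.2) bounds the difference by $d$, the assertion follows. $\square$

**Remark 7.1.** In (a), the argument of the hyperbolic cosine is asymptotically equal to that in $\chi_1$ when $\ell\to\infty$ and $\log\ell=o(\log N)$. So the factor in (4.1) is asymptotically sharp. In (b), the inequality (4.2) requires $d\ge k\ge(\log n)^2/900$, and Theorem 4.1 gives $d=O(\log^2n)$. So that theorem has the right order of magnitude for Leja orders with polynomially small gaps. By (c), no other rule can keep $d$ bounded.

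## 8. Conclusions

Under (1.2) and in exact arithmetic, one ordering of the singular values describes the whole Lanczos bidiagonalization, up to a relative error and a logarithmic displacement. The Leja rule (1.3) gives such an ordering explicitly. Its initial segments locate the Ritz values, its final segments give the errors of the rank $k$ approximations, and its short segments give the sizes of the bidiagonal entries. For the standard ill-posed models with white noise, the ordering can be chosen without knowing the noise realization, and the losses do not depend on the dimension.

Two points remain open here. We have not determined whether the dependence on $\delta$ in Theorem 3.2 is necessary for the Leja order; Theorem 2.2 avoids it with a nonexplicit order. We have also not treated rounding errors.

## References

[1] V. Andrievskii and F. Nazarov, *A simple upper bound for Lebesgue function associated with Leja points on the real line*, J. Approx. Theory, 275 (2022), 105699.

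[2] B. Beckermann, S. Güttel, and R. Vandebril, *On the convergence of rational Ritz values*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1740–1774.

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248; arXiv:1609.09494.

[4] D. I. Coroian and P. Dragnev, *Constrained Leja points and the numerical solution of the constrained energy problem*, J. Comput. Appl. Math., 131 (2001), pp. 427–444.

[5] M. Drmota and R. F. Tichy, *Sequences, Discrepancies and Applications*, Lecture Notes in Math. 1651, Springer, 1997.

[6] J. Garza-Vargas and A. Kulkarni, *The Lanczos algorithm under few iterations: concentration and location of the output*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 1312–1346.

[7] S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math., 280 (2001), pp. 47–51.

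[8] P. C. Hansen, *Rank-Deficient and Discrete Ill-Posed Problems*, SIAM, 1998.

[9] Z. Jia, *The low rank approximations and Ritz values in LSQR for linear discrete ill-posed problems*, arXiv:1811.03454, 2018.

[10] Z. Jia, *Approximation accuracy of the Krylov subspaces for linear discrete ill-posed problems*, arXiv:1805.10132, 2018.

[11] A. B. J. Kuijlaars, *Which eigenvalues are found by the Lanczos method?*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 306–321.

[12] R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.

[13] R. A. Meyer, C. Musco, and C. Musco, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, in Proc. ACM–SIAM Symposium on Discrete Algorithms, 2024.

[14] C. C. Paige and M. A. Saunders, *LSQR: an algorithm for sparse linear equations and sparse least squares*, ACM Trans. Math. Software, 8 (1982), pp. 43–71.

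[15] C. Pouchol, *Lebesgue constants of Leja sequences: a universal lower bound and improved upper bounds on the real line*, arXiv:2607.01836, 2026.

[16] Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal., 17 (1980), pp. 687–706.

[17] W. M. Schmidt, *Irregularities of distribution, VII*, Acta Arith., 21 (1972), pp. 45–50.

[18] R. Shah and J. Urschel, *Entry growth in Gaussian elimination*, arXiv:2608.19189, 2026.
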